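# The Price of Anonymous Aggregation: Plain Averaging Is Optimal for Federated Learning over Unreliable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Ren, Xiao, and Skoglund showed that heterogeneity-aware client sampling (`FedACS`) makes federated learning (FL) consistent even when the server does not know which uploads arrived. We determine, on their quadratic example, how far any method can improve on `FedACS` while keeping this feature. We allow arbitrary local computation, client memory, coding, aggregation, and adaptive sampling. We charge a protocol only for its *leakage* $\Lambda$, the information that its transcript carries about the link outcomes. With $M$ equally weighted clients, outage probability $q$, dissimilarity $\kappa$, and any number $R$ of rounds, every protocol has mean squared error at least
$$\frac{\kappa^2}{M}\cdot\frac{q}{q+(1-q)R}\Big(1-C_q(\Lambda/M)^{1/3}\Big).$$
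The leading term is exactly the error of plain averaging. Any constant-factor improvement therefore needs leakage $\Omega(M)$, while leakage $O(M)$ already permits a linear rate. The bound extends to heterogeneous, time-varying links and yields the asymptotically optimal sampling rule, including its constant. For identical links and sparse participation, protocols with leakage $o(M)$ can improve on `FedACS` by a factor of at most $(1+o(1))/q$.

## I. Introduction

### A. Backgrounds

In wireless FL, uploads are lost at client-dependent rates, and the parameter server (PS) often observes only a superposition of those that arrive. Weng *et al.* [1] call this *anonymous aggregation*. Their method `FedACS` removes the resulting bias through the sampling probabilities alone.

The variance caused by the links remains. The abstract of [1] announces a linear rate, whereas [1, Theorem 4] gives $O(1/\sqrt R)$. With exact gradients there is no statistical obstacle to a linear rate, since the data are fixed and a client is heard within $R$ attempts except with probability $q^R$. Moreover, the PS broadcasts a model in every round, and a protocol might use this feedback to cancel the link noise. We show that it cannot do so without learning who got through.

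### B. Related Works

*1) FL over Unreliable Links:* Objective inconsistency was analyzed in [2] for unequal local computation, and in [1] jointly with outages. Sublinear guarantees for heterogeneous over-the-air FL appear in [3]. Other methods remove participation noise with memory [4], [5], and `FOCUS` [6] converges linearly under arbitrary participation. In these methods, the PS or the clients know which updates were incorporated.

We know of no result that quantifies how much of this knowledge is needed to beat averaging.

*2) Estimation Under Information Constraints:* Data-processing and Fisher-information bounds [7], [8] limit the estimation of a population parameter. They weaken as the information budget grows, until they reach the centralized statistical error. Our target is the mean of *fixed* data, whose centralized error is exponentially small in $R$.

What is needed here is a bound that stays at the error of averaging over the whole range $\Lambda=o(M)$.

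*3) Communication Complexity of Sums:* The closest results concern the gap-Hamming problem [9], [10] and its multiparty relatives [11], where beating square-root accuracy requires linear communication. Our case $R=2$ has this flavor, with the rounds acting as players. Chen *et al.* [12] show that crash failures make summation expensive in general networks.

These results do not give the optimal error as a function of the number of rounds and the link statistics.

### C. Our Contributions

- *A Sharp Bound for All Protocols:* Theorem 1 shows that protocols with small leakage cannot beat linear averaging, even in the leading constant. The leakage scale $M$ is optimal.
- *A Bound Without Precision Limits:* Theorem 2 shows that linear methods, even with exact real arithmetic, need $\Omega(M)$ rounds to gain a constant factor.
- *Optimal Client Sampling:* Theorem 3 identifies the optimal sampling frequencies, proportional to $\omega_m\sqrt{q_m/(1-q_m)}$, among all low-leakage protocols. Corollary 1 bounds the room left by `FedACS`.

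The proof of Theorem 1 is a discrete analogue of the van Trees argument [13]. The first half of Lemma 1 is an information bound of the type in [8]. Its second half adapts the idea of removing correlations by conditioning [14], [15]. The main new step is a score built from *silenced* clients, whose second moment can be controlled pair by pair. All of these steps are proved below.

## II. System Model

We use the quadratic objective of [1, Example 1]. For weights $\omega_m>0$ that sum to one, let
$$F=\sum_{m=1}^M\omega_mF_m,\qquad F_m(X)=\tfrac12(X-E_m)^2,\qquad E_m=\kappa b_m,\tag{1}$$
where the $b_m$ are independent uniform signs. The minimizer is $X^\star=\sum_m\omega_mE_m$. Assumptions 1–3 of [1] hold with exact gradients, $L=\beta=1$, and dissimilarity $\kappa$.

Let $U$ collect all random seeds of the PS and the clients, independent of the data and the links. Round $r$ produces an output $Y_r$, which everyone sees.

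*Client Sampling:* The PS selects $\mathcal S_r\subseteq[M]$ as any function of $(U,Y_{<r})$.

*Generalized Local Update:* Each $m\in\mathcal S_r$ sends any function of $(E_m,U,Y_{<r})$. This covers every local solver, number of local steps, and form of client memory.

*Unreliable Communication:* The message arrives if $Z_m^r=1$, where the $Z_m^r\sim\mathrm{Ber}(1-q_m^r)$ are independent of each other and of the data.

*Aggregation:* The output $Y_r$ is any random function of $(U,Y_{<r})$ and the delivered messages, labeled by sender. Anything a party learns about the links, including an acknowledgment, is part of $Y_r$. All variables take values in standard Borel spaces.

The final model $\hat X$ is a function of $U$ and $Y=(Y_1,\dots,Y_R)$. Its error and the protocol's leakage, in nats, are
$$\mathcal E=\mathbb E(\hat X-X^\star)^2=\mathbb E|\nabla F(\hat X)|^2,\qquad \Lambda=I(Z;Y\mid b,U).\tag{2}$$
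A lower bound on $\mathcal E$ is also a worst-case lower bound over the data.

**Assumption 1 (Nondegenerate Links).** The $q_m^r$ are known constants in $[q_0,1-q_0]$, where $q_0>0$.

Throughout, $c$ and $C$ denote positive constants that depend only on $q_0$.

**Remark 1 (Size of the Leakage).** If each $Y_r$ has $B$ bits, then $\Lambda\le RB\log2$. A count of the arrivals adds at most $\log(M+1)$ per round. If (1) is embedded along an axis of $\mathbb R^d$, a method whose messages stay in the span of its gradients uses only one coordinate, so the effective $B$ does not grow with $d$. A method that writes client signatures into spare coordinates identifies clients, and (2) charges for this.

## III. Phenomenon of Interest

**Example 1 (Plain Averaging).** Fix a schedule and put
$$N_m=\sum_{r:\,m\in\mathcal S_r}\frac{1-q_m^r}{q_m^r}.\tag{3}$$
Client $m$ sends $\omega_mE_m/((1+N_m)q_m^r)$, and the PS adds everything it receives. The total coefficient of $\omega_mE_m$ has mean $N_m/(1+N_m)$ and variance $N_m/(1+N_m)^2$. Hence
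$$\mathcal E=\kappa^2\sum_m\frac{\omega_m^2}{1+N_m}.\tag{4}$$
Now add Gaussian receiver noise whose variance is $\varepsilon$ times the variance of the round's sum given $b$. The error grows by a factor of at most $1+\varepsilon$. The Gaussian capacity formula gives $\Lambda\le\frac R2\log(1+1/\varepsilon)$.

**Example 2 (Acknowledgments).** Schedule every client, and let client $m$ send $\omega_mE_m$ until it is acknowledged. Then $\mathcal E=\kappa^2\sum_m\omega_m^2\prod_rq_m^r$, which is a linear rate. Given $b$, the transcript is determined by the $M$ first-success times. Each has bounded mean and hence bounded entropy, so $\Lambda\le CM$.

For uniform weights, identical links, and full participation, the two errors are
$$\frac{\kappa^2}{M}\cdot\frac q{q+(1-q)R}\qquad\text{and}\qquad\frac{\kappa^2}{M}\,q^R.$$
We show next that even a constant-factor gain over the first requires the same order of leakage as the second.

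## IV. Lower Bounds for General Protocols

### A. Likelihood Ratios of Silenced Clients

Given $(U,Y_{<r})$, the law of $Y_r$ is a kernel $k_r(\cdot\mid w)$ of the view $w=b\odot Z^r\in\{-1,0,1\}^M$. It ignores the coordinates outside $\mathcal S_r$. We take densities with respect to $\bar k_r=3^{-M}\sum_wk_r(\cdot\mid w)$. These are bounded, and Appendix D shows that we may also assume them bounded away from zero.

For the analysis, we generate the links in two steps. Fix $\delta\in(0,1/2]$. Independently draw $t_r$ with density $2t$ on $[0,1]$ and uniform signs $\xi_m^r$, and set
$$\theta_m^r=q_m^r+\delta q_0t_r\xi_m^r\in[q_0/2,\,1-q_0/2].$$
Given $\theta$, the links fail independently with probabilities $\theta_m^r$. This leaves the law of $Z$ unchanged.

For $x\in\{-1,0,1\}^M$, let $f_r(x)$ be the density, at $Y_r$, of the mixture of $k_r(\cdot\mid x\odot Z^r)$ over $Z^r$ given $\theta$. Put $P_r(x)=\prod_{i\le r}f_i(x)$. Let $\mu$ be the law of $(U,\theta,Y)$ when each $Y_r$ is drawn from $\bar k_r$. Given $b$, the true law of $(U,\theta,Y)$ is $P_R(b)\,d\mu$.

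Write $b^m$ for $b$ with coordinate $m$ set to zero, which silences client $m$. Define $b^{mj}$ likewise, and let
$$\lambda_m^r=\frac{f_r(b^m)}{f_r(b)},\qquad \ell_m^r=\frac{P_r(b^m)}{P_r(b)},\qquad \ell_m=\ell_m^R.$$
The process $\ell_m^r$ is a martingale for $\mathcal F_r=\sigma(b,U,\theta,Y_{\le r})$, with $\ell_m^0=1$.

Let $\zeta_m^r=(1-Z_m^r)/\theta_m^r$ for $m\in\mathcal S_r$, and $\zeta_m^r=1$ otherwise. By Bayes' rule, $\lambda_m^r=\mathbb E[\zeta_m^r\mid\mathcal F_r]\le2/q_0$. The positive semidefinite matrix $\Gamma^r=\mathrm{Cov}(\zeta^r\mid\mathcal F_r)$ has entries
$$\Gamma_{mj}^r=\frac{f_r(b^{mj})}{f_r(b)}-\lambda_m^r\lambda_j^r\quad(m\ne j),\qquad \Gamma_{mm}^r=\frac{\lambda_m^r}{\theta_m^r}-(\lambda_m^r)^2\quad(m\in\mathcal S_r).\tag{5}$$
The rows of unscheduled clients vanish.

Finally, we discount the clients that the transcript exposes. Let $b^{m\to x}$ be $b$ with coordinate $m$ set to $x$, and define
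$$d_m=\max_{r\le R}\max_{x=\pm1}\left|\log\frac{P_r(b^{m\to x})}{P_r(b^m)}\right|,\qquad \phi_m=\min\{1,(2-d_m)_+\}.$$
The cutoff $\phi_m$ does not depend on $b_m$.

### B. Analysis for Arbitrary Protocols

From now on, $N_m$ denotes any finite function of $(U,Y)$ that is at least the sum in (3) for every transcript. Put
$$\alpha_m=\frac{\omega_m}{1+N_m},\qquad v_m=\frac{\omega_m^2}{1+N_m},\qquad V=\mathbb E\sum_mv_m,$$
and let $\bar v$ be a constant with $v_m\le\bar v$ for all clients and transcripts. Our score is
$$W=\sum_m\alpha_mc_m,\qquad c_m=b_m\ell_m\phi_m.$$

**Lemma 1 (Consequences of Small Leakage).** *Let $\Lambda_m=\sum_r\mathbb E(\lambda_m^r-1)^2$ and $\Lambda_{mj}=\sum_r\mathbb E[(\Gamma_{mj}^r)^2/\lambda_m^r]$. Then*
$$\sum_m\Lambda_m\le C\Lambda,\qquad \sum_{m\ne j}\Lambda_{mj}\le C\Lambda/\delta^2.$$

*Proof.* See Appendix A. ∎

**Lemma 2 (Single Clients).** *Let $\psi_m=\min\{1,\max_r|\ell_m^r-1|\}$. Then*
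$$\mathbb E\psi_m^2+\mathbb E(\ell_m\phi_m-1)^2\le C\Lambda_m.$$

*Proof.* See Appendix B. ∎

**Lemma 3 (Pairs of Clients).** *Let $H_{mj}=1+\sum_r\Gamma_{mj}^r/(\lambda_m^r\lambda_j^r)$. For $m\ne j$,*
$$\big|\mathbb E[\alpha_m\alpha_jc_mc_jH_{mj}]\big|\le C\bar v\Lambda_{mj}.$$

*Proof.* See Appendix C. ∎

Inserting $H_{mj}$ into the expansion of $W^2$ can only increase it, because each $\Gamma^r$ is positive semidefinite. Lemma 3 says that this insertion cancels the dependence between two clients to first order. Lemma 1 controls what remains.

**Theorem 1 (Optimality of Plain Averaging).** *Under Assumption 1, every protocol satisfies*
$$\mathcal E\ge\kappa^2V\Big(1-C(\bar v\Lambda/V)^{1/3}\Big).\tag{6}$$

*Proof.* See Appendix D. ∎

**Remark 2 (Achievability).** For a fixed schedule and $N_m$ as in (3), the leading term of (6) equals (4). Any protocol can be regarded as scheduling all clients. For uniform weights and identical links, this gives $\bar v/V=1/M$ and the bound in the abstract. By Example 2, the order $M$ of the required leakage cannot be increased. By Remark 1, a constant-factor gain with $B$-bit aggregates takes $\Omega(M/B)$ rounds, which rules out a linear rate that is uniform in $M$.

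### C. Linear Protocols with Unlimited Precision

An exact real sum can determine all link outcomes, in which case (6) is vacuous. Standard methods still cannot exploit this. Call a protocol *linear* if:

- each message is a linear combination of $E_m$ and $Y_1,\dots,Y_{r-1}$;
- $Y_r$ is the sum of the delivered messages, and $\hat X$ is linear in $Y$;
- the schedule and all coefficients depend only on $U$.

On (1), started from zero, this covers local steps, momentum, control variates, and gradient tracking with preset coefficients and one uploaded vector per round.

**Theorem 2 (Linear Protocols).** *If the $N_m$ depend only on $U$, every linear protocol satisfies $\mathcal E\ge\kappa^2(V-R\bar v)$.*

*Proof.* See Appendix E. ∎

In the homogeneous case, this is the error of plain averaging multiplied by $1-R/M$.

## V. Optimal Client Sampling and the Limit for Improving `FedACS`

Let the links be static, $q_m^r=q_m$, and allow at most $K$ clients per round. Define
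$$\nu_m=\frac{q_m}{1-q_m},\qquad A=\sum_m\omega_m\sqrt{\nu_m},\qquad \pi_m=\frac{\omega_m\sqrt{\nu_m}}A.$$
The frequencies $\pi_m$ are Neyman's allocation [16] for plain averaging. They remain optimal against adaptive and nonlinear protocols.

**Theorem 3 (Optimal Sampling).** *Let $KR\ge M$.*

*(i) Every protocol with $|\mathcal S_r|\le K$ satisfies*
$$\mathcal E\ge\frac{\kappa^2A^2}{KR+\sum_m\nu_m}\Big(1-C(\omega_{\max}\Lambda)^{1/4}\Big).$$

*(ii) Suppose $1/R<K\pi_m\le1$ for all $m$, and let $\varepsilon>0$. Some protocol with $|\mathcal S_r|\le K$ and $\Lambda\le\frac R2\log(1+1/\varepsilon)$ has, for all data in $[-\kappa,\kappa]$, error at most*
$$\frac{(1+\varepsilon)\kappa^2A^2}{KR-1/\pi_{\min}}.$$

*Proof.* See Appendix F. ∎

In particular, suppose $\omega_m=\Theta(1/M)$, $K\pi_{\max}\le1$, and $M/K\ll R\ll M$. Then the minimax error of protocols with leakage $o(M)$ is $(1+o(1))\,\kappa^2A^2/(KR)$.

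**Corollary 1 (Room Left by `FedACS`).** *Let $\omega_m=1/M$, $K\le M$, and $h=\frac1M\sum_m(1-q_m)^{-1}$. Run `FedACS` on (1) from $X_0=0$ with one local step and learning rates $\eta_r=h/(r+h)$. Then*
$$\mathcal E\le\frac{\kappa^2}{KR}\Big(h+\frac CK+\frac{CK}M\Big).$$
*Hence, if $1\ll K\ll M$ and $KR\gg M$, a protocol with the same budget and leakage $o(M)$ can reduce this error by a factor of at most $(1+o(1))h/A^2$. For identical links, $h/A^2=1/q$.*

*Proof.* See Appendix G. ∎

## VI. Conclusion

On the quadratic example of [1], a protocol that learns $o(M)$ nats about the link outcomes cannot improve on plain averaging, whatever computation, memory, or feedback it uses. `FedACS` is within an explicit constant of this limit, and $O(M)$ nats suffice for a linear rate.

We do not claim that the exponent $1/3$ in (6) is optimal, and our constants deteriorate as $q_0\to0$. The lower bound also holds for non-convex classes that contain (1), but it does not determine the optimal non-convex exponent.

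## Appendix A: Proof of Lemma 1

By the chain rule, $\Lambda=\sum_rI(Z^r;Y_r\mid b,U,Y_{<r})$. Fix $r$ and a value of $(b,U,Y_{<r})$, which is independent of $(\theta^r,Z^r)$. Let $I$ be the mutual information of $Z^r$ and $Y_r$ given this value. It suffices to bound the round-$r$ terms of the two sums by $CI$ and $CI/\delta^2$.

Drop the index $r$. Regard $f=f(b)$, $f^m=f(b^m)$, and $f^{mj}=f(b^{mj})$ as densities that depend on $\theta$. Define
$$J_m(\theta)=\int f^m\log\frac{f^m}f\,d\bar k,\qquad J=\sum_mJ_m,\qquad \Phi(t)=\mathbb E_\xi J(q+\delta q_0t\xi).$$
Since $f^m$ is the density of $Y$ given $Z_m=0$, we have $\theta_mJ_m\le I_\theta(Z_m;Y)$. Independence of the $Z_m$ gives $\sum_mI_\theta(Z_m;Y)\le I_\theta(Z;Y)$. Mutual information is concave in the input law, and averaging over $\xi$ restores the original law of $Z$. Therefore
$$0\le\Phi(t)\le2I/q_0\qquad(0\le t\le1).\tag{7}$$
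For $0<\lambda\le2/q_0$, we have $\lambda\log\lambda-\lambda+1\ge q_0(\lambda-1)^2/4$. Thus $\int f(\lambda_m-1)^2d\bar k\le CJ_m$, and (7) proves the first bound.

For the second bound, note that $f$ and $f^m$ are affine in each $\theta_j$. For positive affine functions $u$ and $w$,
$$\big(u\log(u/w)\big)''=\frac{(u'w-uw')^2}{uw^2}.\tag{8}$$
In particular, $\partial_m^2J_m\ge0$. For $j\ne m$, we have $\partial_jf=(f^j-f)/(1-\theta_j)$ and $\partial_jf^m=(f^{mj}-f^m)/(1-\theta_j)$. Hence
$$\partial_j^2J_m=\frac1{(1-\theta_j)^2}\int f\,\frac{\Gamma_{mj}^2}{\lambda_m}\,d\bar k.$$
The numerator in (8) is constant in $\theta_j$. Also, $f$ and $f^m$ change by a factor of at most $2/q_0$ as $\theta_j$ ranges over $[q_0/2,1-q_0/2]$. So $\partial_j^2J_m$ changes by a factor of at most $C$ on this range. Averaging over $\xi_j$ first gives
$$\Phi'(t)=\frac{\delta q_0}2\sum_j\mathbb E_\xi\int_{q_j-\delta q_0t}^{q_j+\delta q_0t}\partial_j^2J\,d\theta_j\ \ge\ c\,\delta^2t\;\mathbb E_\xi\sum_{m\ne j}\int f\,\frac{\Gamma_{mj}^2}{\lambda_m}\,d\bar k,$$
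where the last integral is evaluated at $\theta=q+\delta q_0t\xi$. Integrate over $t\in[0,1]$, use (7), and recall that $t_r$ has density $2t$. ∎

## Appendix B: Proof of Lemma 2

Let $\tau$ be the first $r$ with $|\ell_m^r-1|\ge1/2$, and let $\tau=\infty$ if there is none. The martingale increments are $\ell_m^{r-1}(\lambda_m^r-1)$, so
$$\mathbb E(\ell_m^{\tau\wedge R}-1)^2\le\tfrac94\Lambda_m,\qquad \mathbb P(\tau\le R)\le9\Lambda_m.$$
Since $\psi_m\le2\max_{r\le\tau\wedge R}|\ell_m^r-1|$, Doob's inequality gives $\mathbb E\psi_m^2\le C\Lambda_m$.

If $d_m>1$, then $\tau\le R$ for at least one of the two values of $b_m$. The weight $P_R(b)\ell_m=P_R(b^m)$ is the same for both values. By optional stopping and $\ell_m^\tau\le3/q_0$,
$$\mathbb E[\ell_m\mathbf 1_{d_m>1}]\le2\,\mathbb E[\ell_m\mathbf 1_{\tau\le R}]=2\,\mathbb E[\ell_m^\tau\mathbf 1_{\tau\le R}]\le C\Lambda_m.$$
Since $\ell_m\ge1/2$ on $\{\tau>R\}$, the event $\{d_m>1\}\cup\{\tau\le R\}$ has probability at most $C\Lambda_m$. Outside this event, $|\ell_m\phi_m-1|\le\psi_m$. On it, we use $0\le\ell_m\phi_m\le e^2$. ∎

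## Appendix C: Proof of Lemma 3

Fix $(U,\theta,Y)$ and all signs except $b_m$ and $b_j$. Write $f_r(x,z)$ and $P_r(x,z)$ for the likelihoods when these two coordinates equal $x,z\in\{-1,0,1\}$. Then $\phi_m=\phi_m(z)$ and $\phi_j=\phi_j(x)$.

Call $(x,z)\in\{\pm1\}^2$ a *corner*, and call it *active* if $\phi_m(z)\phi_j(x)>0$. At each corner, define
$$\Delta_r(x,z)=\log\frac{f_r(0,0)f_r(x,z)}{f_r(0,z)f_r(x,0)}.$$
By (5), $\Gamma_{mj}^r/(\lambda_m^r\lambda_j^r)=e^{\Delta_r}-1$. Set
$$Q(x,z)=P_R(x,z)\,\ell_m\ell_j\phi_m\phi_jH_{mj}=P_R(0,0)\,\phi_m(z)\phi_j(x)\,\frac{1+\sum_r(e^{\Delta_r}-1)}{e^{\sum_r\Delta_r}},\tag{9}$$
$$D_r(x,z)=P_r(x,z)\frac{(\Gamma_{mj}^r)^2}{\lambda_m^r}=P_{r-1}(x,z)\,\frac{f_r(0,0)^2}{f_r(0,z)}\,\big(1-e^{-\Delta_r}\big)^2.\tag{10}$$
After integrating against $\mu$ and averaging over the other signs, $\frac14\alpha_m\alpha_j\sum_{x,z}xzQ(x,z)$ becomes the expectation in the lemma. Likewise, $\frac14\sum_r\sum_{x,z}D_r(x,z)$ becomes $\Lambda_{mj}$.

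Let $g_r$ be the maximum of $|\Delta_r|$ over the corners, and let $G=\sum_rg_r$. Let $n$ be the number of rounds that schedule both clients. In all other rounds, $g_r=\Gamma_{mj}^r=0$.

**Step 1: Cancellation.** We claim that
$$\Big|\sum_{x,z}xzQ(x,z)\Big|\le C\sum_{(x,z)\text{ active}}P_R(x,z)\Big[\min\{G,1\}^2+n\sum_r\frac{(\Gamma_{mj}^r)^2}{\lambda_m^r}\Big].\tag{11}$$
If no corner is active, both sides vanish. At an active corner, $\ell_m^r,\ell_j^r\in[e^{-2},e^2]$ and $\lambda_m^r,\lambda_j^r\in[e^{-4},e^4]$ for all $r$.

Suppose $G>1$. At an active corner,
$$|Q|\le CP_R\Big(1+\sum_r|\Gamma_{mj}^r|/\sqrt{\lambda_m^r}\Big).$$
Then (11) follows from $1+a\le2(1+a^2)$ and Cauchy–Schwarz.

Suppose $G\le1$. The fraction in (9) is then $1+O(G^2)$. Moreover,
$$\log\frac{P_r(x,z)}{P_r(0,z)}=\log\frac{P_r(x,0)}{P_r(0,0)}+\sum_{i\le r}\Delta_i(x,z).$$
Hence $|\phi_m(1)-\phi_m(-1)|\le2G$, and the same holds for $\phi_j$. It follows that
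$$\Big|\sum_{x,z}xz\,\phi_m(z)\phi_j(x)\Big|=|\phi_m(1)-\phi_m(-1)|\,|\phi_j(1)-\phi_j(-1)|\le4G^2.$$
So the left side of (11) is at most $CP_R(0,0)G^2$. At an active corner, $P_R(0,0)=P_R(x,z)\ell_m\ell_je^{\sum_r\Delta_r}\le e^5P_R(x,z)$. This proves (11).

**Step 2: Comparison between corners.** For a corner $(x,z)$, let $\mathcal A_r(x,z)$ be the event that both of the following hold:

- $\sum_{i<r}g_i\le1$;
- for all $i\le r$ and $x',z'\in\{-1,0,1\}$, the values $P_i(x',z)$ and $P_i(x,z')$ are within a factor $e^4$ of $P_i(x,z)$.

This event is determined by the first $r$ rounds. At an active corner, the second condition always holds. Summing up to the first round in which $\sum_{i\le r}g_i$ exceeds one, or up to $R$ if there is none, gives $\min\{G,1\}\le\sum_r\mathbf 1_{\mathcal A_r(x,z)}\min\{g_r,1\}$. Thus, at an active corner,
$$\min\{G,1\}^2\le n\sum_r\mathbf 1_{\mathcal A_r(x,z)}\min\{g_r,1\}^2.\tag{12}$$

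We next show that, on $\mathcal A_r(x,z)$,
$$P_r(x,z)\min\{g_r,1\}^2\le C\sum_{x',z'=\pm1}D_r(x',z').\tag{13}$$
All nine values of $P_{r-1}$ are within a factor $C$ of one another. Five are covered by the second condition. For the others, apply $|\sum_{i<r}\Delta_i|\le1$ at the corners $(x,z)$, $(x,-z)$, $(-x,z)$, $(-x,-z)$ in turn. This controls the entries $(0,0)$, $(0,-z)$, $(-x,0)$, $(-x,-z)$, respectively.

Write $f=f_r(x,z)$. The values $f_r(x',z)$ and $f_r(x,z')$ are within a factor $e^8$ of $f$. There are two cases.

If $f_r(0,0)<\frac12e^{-16}f$, then (5) gives $|\Gamma_{mj}^r|\ge\frac12e^{-16}$ at $(x,z)$. Hence $D_r(x,z)\ge cP_r(x,z)$, and (13) holds.

Otherwise $f_r(0,0)\ge cf$. The bound $\lambda_m^r\le2/q_0$ gives $f_r(0,z')\le(2/q_0)f_r(x,z')\le Cf$. By (10), every corner then satisfies
$$D_r(x',z')\ge cP_r(x,z)\big(1-e^{-\Delta_r(x',z')}\big)^2\ge cP_r(x,z)\min\{|\Delta_r(x',z')|,1\}^2,$$
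and (13) holds again.

**Step 3: Integration.** Both $N_m$ and $N_j$ are at least $q_0n$, so $\alpha_m\alpha_jn\le\bar v/q_0$. By (11) and (12),
$$\alpha_m\alpha_j\Big|\sum_{x,z}xzQ\Big|\le C\bar v\sum_{x,z}\sum_rP_R(x,z)\Big[\mathbf 1_{\mathcal A_r(x,z)}\min\{g_r,1\}^2+\frac{(\Gamma_{mj}^r)^2}{\lambda_m^r}\Big].$$
The $r$-th bracket does not depend on $Y_{>r}$. When integrating against $\mu$, we may therefore replace $P_R$ by $P_r$. By (10) and (13), the integral is at most $C\bar v\sum_r\sum_{x,z}\int D_r\,d\mu$. Averaging over the other signs completes the proof. ∎

## Appendix D: Proof of Theorem 1

Rescale so that $\kappa=1$, and clip $\hat X$ to $[-1,1]$.

**Reduction to positive densities.** Replace $k_r$ by $(1-\varepsilon)k_r+\varepsilon\bar k_r$. The joint law changes by at most $R\varepsilon$ in total variation, so $\mathcal E$ and $V$ converge to their original values as $\varepsilon\to0$. The mixing coins are independent of $(Z,b,U)$. Conditioning on them shows that the new leakage is at most $\Lambda+R\varepsilon H(Z)$. It therefore suffices to treat the modified protocol.

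**Correlation with the error.** The product $P_R(b)\ell_m\phi_m\alpha_m$ does not depend on $b_m$. Thus $\mathbb E[\alpha_mc_m\Psi]=0$ for every bounded function $\Psi$ of $(U,\theta,Y)$ and the signs other than $b_m$. Taking $\Psi=X^\star-\omega_mb_m-\hat X$ gives
$$\mathbb E[(X^\star-\hat X)W]=\sum_m\mathbb E[v_m\ell_m\phi_m]\ge V-C\sqrt{\bar vV\Lambda}.\tag{14}$$
The inequality uses Cauchy–Schwarz, $\sum_m\mathbb Ev_m^2\le\bar vV$, and Lemmas 1 and 2.

**Second moment.** Since each $\Gamma^r$ is positive semidefinite,
$$W^2\le\sum_{m,j}\alpha_m\alpha_jc_mc_jH_{mj}.$$
By Lemmas 1 and 3, the off-diagonal terms contribute at most $C\bar v\Lambda/\delta^2$ in expectation.

For the diagonal terms, suppose $\phi_m>0$. Then every $\ell_m^r$ lies in $[e^{-2},e^2]$ and satisfies $|\ell_m^r-1|\le e^2\psi_m$. Hence $c_m^2\le1+C\psi_m$ and $1/\lambda_m^r\le1+C\psi_m$. For $m\in\mathcal S_r$, (5) gives
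$$\frac{\Gamma_{mm}^r}{(\lambda_m^r)^2}=\frac1{\theta_m^r\lambda_m^r}-1\le(1+C\delta+C\psi_m)\frac{1-q_m^r}{q_m^r}.$$
Therefore $\alpha_m^2c_m^2H_{mm}\le v_m(1+C\delta+C\psi_m)$, which also holds when $\phi_m=0$. Applying Cauchy–Schwarz as in (14),
$$\mathbb EW^2\le V(1+C\delta)+C\sqrt{\bar vV\Lambda}+C\bar v\Lambda/\delta^2.\tag{15}$$

**Final step.** Let $\rho=\bar v\Lambda/V$. By (14) and (15),
$$\mathcal E\ge2\,\mathbb E[(X^\star-\hat X)W]-\mathbb EW^2\ge V\big(1-C\delta-C\sqrt\rho-C\rho/\delta^2\big).$$
If $0<\rho\le1/8$, take $\delta=\rho^{1/3}$. If $\rho=0$, let $\delta\to0$. If $\rho>1/8$, then (6) is trivial for $C\ge2$. ∎

## Appendix E: Proof of Theorem 2

Take $\kappa=1$ and condition on $U$. Write the message of client $m$ as $u_m^r=\gamma_m^rb_m-L_m^r(Y_{<r})$, with $L_m^r$ linear. Define
$$\epsilon_r=\sum_{m\in\mathcal S_r}(Z_m^r-1+q_m^r)u_m^r,\qquad \sigma_r^2=\mathbb E\epsilon_r^2=\sum_{m\in\mathcal S_r}q_m^r(1-q_m^r)\,\mathbb E(u_m^r)^2.$$
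The $\epsilon_r$ are uncorrelated with each other and with $b$. If $\sigma_r=0$, then $Y_r=0$ and we delete that round.

The outputs $Y_r$ span the same space as the variables $\langle a_r,b\rangle+\epsilon_r$, where $a_{r,m}=(1-q_m^r)\gamma_m^r$ on $\mathcal S_r$ and $a_{r,m}=0$ elsewhere. The best linear estimate of $b$ therefore has error covariance
$$\Sigma=\Big(I+\sum_ra_ra_r^\top/\sigma_r^2\Big)^{-1},$$
and $\mathcal E\ge\omega^\top\Sigma\omega$. By the optimality of that estimate, $\mathbb E(u_m^r)^2\ge(\gamma_m^r)^2\Sigma_{mm}$. For any vector $w$, Cauchy–Schwarz now gives
$$\frac{\langle a_r,w\rangle^2}{\sigma_r^2}\le\sum_{m\in\mathcal S_r}\frac{1-q_m^r}{q_m^r}\cdot\frac{w_m^2}{\Sigma_{mm}}.$$
Since $\Sigma_{mm}\le1$, it follows that $w^\top\Sigma^{-1}w\le\sum_m(1+N_m)w_m^2/\Sigma_{mm}$. Choosing $w_m=\alpha_m\Sigma_{mm}$ yields
$$\omega^\top\Sigma\omega\ge2\langle\omega,w\rangle-w^\top\Sigma^{-1}w\ge\sum_mv_m\Sigma_{mm}.$$
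The matrix $I-\Sigma$ has rank at most $R$ and eigenvalues in $[0,1]$. Hence $\sum_m(1-\Sigma_{mm})\le R$, and the last sum is at least $\sum_mv_m-R\bar v$. Average over $U$. ∎

## Appendix F: Proof of Theorem 3

**(i)** Let $n_m$ be the number of rounds that schedule client $m$. For $\varepsilon\in(0,1]$, take $N_m=(n_m+\varepsilon KR\pi_m)/\nu_m$. Then
$$v_m=\frac{\omega_m^2\nu_m}{\nu_m+n_m+\varepsilon KR\pi_m}\le\frac{A^2\pi_{\max}}{\varepsilon KR}=:\bar v.$$
By Cauchy–Schwarz and $\sum_mn_m\le KR$,
$$\sum_mv_m\ge\frac{A^2}{\sum_m\nu_m+(1+\varepsilon)KR}.$$
Since $\sum_m\nu_m\le CKR$ and $\pi_{\max}\le C\omega_{\max}$, we have $\bar v/V\le C\omega_{\max}/\varepsilon$. Theorem 1 gives the claimed leading term with relative loss at most $\varepsilon+C(\omega_{\max}\Lambda/\varepsilon)^{1/3}$. Take $\varepsilon=(\omega_{\max}\Lambda)^{1/4}$. If this exceeds one, the claim is trivial, and if $\Lambda=0$, let $\varepsilon\to0$.

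**(ii)** Put $n_m=\lfloor KR\pi_m\rfloor\in[1,R]$. List $n_1$ copies of client 1, then $n_2$ copies of client 2, and so on. Deal this list cyclically to the rounds. Each round receives at most $K$ clients, all distinct.

Client $m$ sends $\omega_mE_m/((1-q_m)n_m)$, and the PS adds everything it receives. The result is unbiased. Since $n_m\ge\pi_m(KR-1/\pi_{\min})$, its variance is at most
$$\kappa^2\sum_m\frac{\omega_m^2\nu_m}{n_m}\le\frac{\kappa^2A^2}{KR-1/\pi_{\min}}.$$
Finally, add receiver noise as in Example 1, calibrated to $|E_m|=\kappa$. ∎

## Appendix G: Proof of Corollary 1

`FedACS` draws $K$ clients with replacement, with probabilities $p_m=1/(Mh(1-q_m))$. Let $K_m$ be the multiplicity of client $m$ in round $r$, and let $g_m=X_{r-1}-E_m$. The update is
$$X_r=X_{r-1}-\frac{\eta_r}K\sum_mK_mZ_m^rg_m.$$
This is a convex combination of $X_{r-1}$ and the $E_m$, so $|g_m|\le2\kappa$.

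Put $x_r=X_r-X^\star$. Since $\mathbb E[hK_mZ_m^r/K]=1/M$,
$$(r+h)x_r=(r-1+h)x_{r-1}-\epsilon_r,$$
where the $\epsilon_r$ are martingale differences. Conditioning on the multiplicities and using $\mathbb EK_m^2\le Kp_m+K^2p_m^2$ gives
$$\mathbb E[\epsilon_r^2\mid b,X_{r-1}]\le\frac h{KM}\sum_mg_m^2+\frac1{M^2}\sum_m\nu_mg_m^2\le\frac hK(\kappa^2+x_{r-1}^2)+\frac{C\kappa^2}M.\tag{16}$$
Also,
$$(r+h)^2\,\mathbb Ex_r^2=\frac{h^2\kappa^2}M+\sum_{i\le r}\mathbb E\epsilon_i^2.\tag{17}$$
Using $|x_r|\le2\kappa$ in (16), we first obtain $\mathbb Ex_r^2\le C\kappa^2/K$ for all $r$. Substituting this back into (16) and (17) proves the stated bound. The comparison with other protocols follows from Theorem 3(i). ∎
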